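# Nevanlinna–Pick Interpolation with Degree Constraint on Bordered Riemann Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the disc, the strictly positive real functions of degree at most $n$ that meet $n+1$ interpolation conditions are parameterized by their spectral zeros. These zeros may be placed at will, and each interpolant is found by convex minimization. We develop the corresponding theory, for $n\ge1$, on a finite bordered Riemann surface with first Betti number $g$. Degrees are counted on the Schottky double, and prescribed zeros are allowed to cancel. On every such surface, any $d\ge n+2g$ spectral zeros can be prescribed, and all strictly positive real interpolants of degree at most $d$ are obtained from strictly convex variational problems. Our main result holds on every planar surface, and on an arbitrary surface once $n$ is large enough. It states that a divisor of spectral zeros can be prescribed for all strictly solvable data if and only if it satisfies an explicit Abel-type condition, the same condition that produces the convex functional. In these cases the bound $n+2g$ is sharp, and the problem is well-posed precisely for the divisors of degree $n+g$ that satisfy $g$ real equations. For the remaining cases we characterize the divisors of degree at least $2g$ that can be prescribed.

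**Key words.** Nevanlinna–Pick interpolation, degree constraint, spectral zeros, bordered Riemann surfaces, generalized moment problems, well-posedness, variational problems.

**AMS subject classifications.** Primary: 30E05, 30F30. Secondary: 49K40, 49N45, 14H40.

## 1. Introduction

Let $R$ be the interior of a compact connected bordered Riemann surface $\overline R=R\cup\Gamma$, and let $g$ be its first Betti number. A plane domain bounded by $g+1$ disjoint analytic Jordan curves is an example. Denote by $\mathcal C$ the class of holomorphic functions on $R$ with positive real part.

Fix an effective divisor $D$ in $R$ of degree $n+1\ge2$, whose points we call the nodes. Let $j_DF\in\mathbb C^{n+1}$ list the initial Taylor coefficients of $F$ at the nodes, in fixed local coordinates, as many at each node as its multiplicity. The Nevanlinna–Pick problem is to find $F\in\mathcal C$ with
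$$j_DF=w. \tag{1.1}$$
We write $\mathcal W_+$ for the interior of $j_D(\mathcal C)$ and call its elements *strictly solvable data*.

To impose a complexity constraint we pass to the Schottky double $X=R\cup\Gamma\cup R^*$. This is a closed Riemann surface of genus $g$, with an antiholomorphic involution $z\mapsto z^*$ that fixes $\Gamma$. For a function or differential $f$, let $f^*$ be the complex conjugate of its pull-back by the involution, and call $f$ *real* if $f^*=f$.

On each boundary curve we fix a positively oriented real-analytic parameter $t$. It extends to a local holomorphic coordinate in which $R$ is given by $\operatorname{Im}t>0$, and we write $\alpha=\alpha(t)\,dt$ for a differential. For a meromorphic function or differential, $f\ge0$ means that $f$ is real and is nonnegative on $\Gamma$ away from its poles.

A function is *rational* if it is meromorphic on $X$, and its *degree* is its number of poles there. Let $\mathcal R$ be the class of rational functions that are strictly positive real, that is, finite with positive real part on $\overline R$. The spectral density
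$$\Phi=\tfrac12(F+F^*)$$
of $F\in\mathcal R$ has twice the degree of $F$ and is positive on $\Gamma$. Its zero divisor is therefore $Z_F+Z_F^*$, where $Z_F$ lies in $R$ and $\deg Z_F=\deg F$. The points of $Z_F$ are the *spectral zeros* of $F$.

For an effective divisor $Z$ in $R$, whose degree will always be denoted by $d$, we put $\Lambda_Z=\{F\in\mathcal R: Z_F\le Z\}$ and study the map
$$j_D:\Lambda_Z\to\mathcal W_+. \tag{1.2}$$

**Definition 1.1.** The divisor $Z$ is *assignable* if (1.2) is surjective. The interpolation problem with spectral zeros $Z$ is *well-posed* if (1.2) is a homeomorphism.

In the disc the problem is well-posed for every $Z$ of degree $n$ [4, 5, 7, 13, 14]. Byrnes and Lindquist [6] gave a geometric explanation. The interpolation conditions are moment equations that define a closed 1-form, and a primitive of this form is strictly convex. Convexity gives uniqueness, and uniqueness together with properness gives existence. They also drew attention to problems whose equations do not come from an exact form. One is led to ask whether the variational structure is only a convenient route to the interpolation theorem or is necessary for it.

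The disc cannot decide this, since there every choice of $n$ zeros has that structure. For $g>0$ the situation changes. The moments are taken against differentials with poles in $D+D^*$, whereas $1/\Phi$ is a function with poles in $Z+Z^*$. These are sections of different line bundles, and a positive differential is needed to pass from one to the other.

**Definition 1.2.** The divisor $Z$ is *variational* if there is a nonzero meromorphic differential $P\ge0$ on $X$, called a *weight*, whose divisor satisfies
$$(P)\le Z+Z^*-D-D^*. \tag{1.3}$$

As a first illustration, take the annulus $\rho<|z|<1$ with nodes $z_0,\dots,z_n$. The rational functions are the meromorphic functions on $\mathbb C\smallsetminus\{0\}$ with $F(\rho^2z)=F(z)$. Our results show that no $n$ spectral zeros are assignable and that any $n+2$ are. A choice of $n+1$ zeros $\zeta_0,\dots,\zeta_n$ is assignable if and only if
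$$\frac{\zeta_0\zeta_1\cdots\zeta_n}{z_0z_1\cdots z_n}\ \text{ is a negative real number}, \tag{1.4}$$
and the problem is then well-posed.

In Section 2 we show that, for a variational divisor, the solutions form a cell of dimension $2(d-n-g)$, each point of which solves a strictly convex problem. In Section 3 we describe the variational divisors by an Abel map. They exist exactly for $d\ge n+g$, and every divisor is variational exactly for $d\ge n+2g$. These results hold on every surface.

Section 4 contains the main result, which is the converse. If $R$ is planar, or if $n$ exceeds a bound depending only on $R$, then every assignable divisor is variational. Under these hypotheses, and in degree $n+g$, existence for all data thus implies uniqueness. We also determine exactly for which nodes the converse holds. For arbitrary nodes we characterize the assignable divisors of degree at least $2g$.

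Section 5 gives an existence theorem for individual data. Section 6 treats the annulus and symmetric plane domains, and discusses earlier work.

## 2. The variational problem

We use three real vector spaces:

- $\mathfrak P$, the real differentials $\alpha$ with $(\alpha)\ge-D-D^*$;
- $\Omega\subset\mathfrak P$, the real holomorphic differentials;
- $\mathfrak Q=\mathfrak Q_Z$, the real rational functions $Q$ with $(Q)\ge-Z-Z^*$.

Each spans the corresponding complex space. By the Riemann–Roch Theorem,
$$\dim\mathfrak P=2n+g+1,\qquad \dim\Omega=g,\qquad \dim\mathfrak Q=2d-g+1\ \text{ if } d\ge g. \tag{2.1}$$
Let $\mathfrak Q_+$ be the open convex cone of those $Q\in\mathfrak Q$ that are positive on $\Gamma$.

Fix a node $z_0$, and let $w_0$ be the value prescribed there. A function $F\in\Lambda_Z$ is determined by the pair $(1/\Phi,\operatorname{Im}F(z_0))\in\mathfrak Q_+\times\mathbb R$, and we give $\Lambda_Z$ the induced topology.

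For $w\in\mathbb C^{n+1}$ and $Q\in\mathfrak Q_+$, define linear functionals on $\mathfrak P$ by
$$\ell_w(\alpha)=\operatorname{Re}\Big(2\pi i\sum_{z\in D}\operatorname{Res}_z(w\alpha)\Big),\qquad M(Q)(\alpha)=\int_\Gamma\frac{\alpha}{Q},$$
where the sum runs over the distinct nodes. Let $\mathfrak C_+$ be the open convex cone of functionals that are positive on every nonzero $\alpha\ge0$ in $\mathfrak P$. Clearly $M(\mathfrak Q_+)\subset\mathfrak C_+$.

**Theorem 2.1.** *Let $Z$ be variational, with weight $P$. Then $d\ge n+g$, and $\mathfrak N=\{\alpha/P:\alpha\in\mathfrak P\}$ is a subspace of $\mathfrak Q$ of codimension $2(d-n-g)$. Let $[Q]$ denote the class of $Q$ in $\mathfrak Q/\mathfrak N$.*

(i) *The set $\Lambda_Z$ is a smooth manifold, and $F\mapsto(j_DF,[1/\Phi])$ is a diffeomorphism of $\Lambda_Z$ onto $\mathcal W_+\times[\mathfrak Q_+]$. In particular, for each $w\in\mathcal W_+$ the set of solutions of (1.1) in $\Lambda_Z$ is diffeomorphic to $\mathbb R^{2(d-n-g)}$.*

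(ii) *For $w\in\mathcal W_+$ and $Q_0\in\mathfrak Q_+$, the solution corresponding to $(w,[Q_0])$ has $1/\Phi=Q_0+\hat\alpha/P$. Here $\hat\alpha$ is the unique minimizer of the strictly convex functional*
$$J(\alpha)=\ell_w(\alpha)-\int_\Gamma P\log\Big(1+\frac{\alpha}{PQ_0}\Big) \tag{2.2}$$
*on the open convex set $U=\{\alpha\in\mathfrak P: Q_0+\alpha/P\in\mathfrak Q_+\}$.*

By (1.3), the weight has no zeros on $\Gamma$, but it may have poles there. Thus $P=dt/s$, where $s\ge0$ is smooth on $\Gamma$ and has finitely many zeros. The integrand in (2.2) is nevertheless smooth in $(\alpha,t)$, since it equals
$$\Big(\int_0^1\frac{\alpha(t)\,d\tau}{Q_0(t)+\tau\alpha(t)s(t)}\Big)dt .$$
Allowing such poles is what makes an exact converse possible in Section 4.

We shall need a differential that is strictly positive on $\Gamma$. If $G_b$ is the Green function of $R$ with pole $b$, then $\omega_b=2i\,\partial G_b$ is positive on $\Gamma$. It extends by reflection to a real differential with
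$$(\omega_b)=C_b+C_b^*-b-b^*, \tag{2.3}$$
where $C_b$ consists of the $g$ critical points of $G_b$. In particular, $\omega_{z_0}\in\mathfrak P$ and $\ell_w(\omega_{z_0})=2\pi\operatorname{Re}w_0$.

We first turn the interpolation problem into a moment problem.

**Lemma 2.2.** *We have $\ell_v=0$ if and only if $v$ is the datum of an imaginary constant. For any $Z$ and $w$, the map $F\mapsto1/\Phi$ is a bijection from the solutions of (1.1) in $\Lambda_Z$ onto the solutions $Q\in\mathfrak Q_+$ of*
$$M(Q)=\ell_w. \tag{2.4}$$

*Proof.* The map that sends $\alpha\in\mathfrak P$ to its principal parts at $D$ has kernel $\Omega$. By (2.1), its image is a real hyperplane in $\mathbb C^{n+1}$. The residue pairing is nondegenerate, so $\{v:\ell_v=0\}$ is a real line. This line contains the imaginary constants, because $2\pi i\sum_D\operatorname{Res}\alpha=\int_\Gamma\alpha$ is real.

If $F\in\mathcal R$, the residue theorem gives
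$$\int_\Gamma\Phi\alpha=\operatorname{Re}\int_\Gamma F\alpha=\ell_{j_DF}(\alpha).$$
Hence a solution of (1.1) in $\Lambda_Z$ yields a solution of (2.4).

Conversely, let $Q$ satisfy (2.4), and put $\Phi=1/Q$. Since $\ell_w$ vanishes on $\Omega$, we have $\int_\Gamma\Phi\omega=0$ for every holomorphic differential $\omega$. The residues of $\Phi\omega$ in $R^*$ therefore sum to zero. This is the solvability condition for the Mittag-Leffler problem on $X$ [11, §18]. So there is a rational $F$, finite on $\overline R$, with the same principal parts as $2\Phi$ in $R^*$.

The function $2\Phi-F-F^*$ is real and has no poles. After adding a real constant to $F$, we have $F+F^*=2\Phi$. Then $F\in\Lambda_Z$ by the minimum principle, and $\ell_{j_DF}=\ell_w$. Exactly one of the functions $F+ic$, $c\in\mathbb R$, satisfies (1.1). □

**Lemma 2.3.** *In the setting of Theorem 2.1, the map $m(\alpha)=M(Q_0+\alpha/P)$ is a diffeomorphism of $U$ onto $\mathfrak C_+$.*

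*Proof.* By (1.3), $Q=Q_0+\alpha/P$ does belong to $\mathfrak Q$. For $\beta\ne0$ in $\mathfrak P$,
$$\big(m'(\alpha)\beta\big)(\beta)=-\int_\Gamma\frac{\beta(t)^2s}{Q^2}\,dt<0. \tag{2.5}$$
Since $U$ is convex, $m$ is an injective local diffeomorphism. As $\mathfrak C_+$ is connected, it remains to show that $m$ is proper. Suppose that $m(\alpha_k)\to\ell\in\mathfrak C_+$.

Assume first that $\|\alpha_k\|\to\infty$ and $\beta_k=\alpha_k/\|\alpha_k\|\to\beta$ along a subsequence. From $Q_0+\alpha_k(t)s>0$ we obtain $\beta\ge0$. Hence
$$0<\ell(\beta)=\lim_{k\to\infty}\int_\Gamma\frac{\beta_k(t)}{Q_0+\|\alpha_k\|\beta_k(t)s}\,dt .$$
The integrands are bounded above by $\max(\beta_k(t),0)/Q_0$, and so by a constant. They tend to zero wherever $\beta(t)s>0$, that is, outside a finite set. By Fatou's Lemma the limit is at most zero, a contradiction.

Thus $(\alpha_k)$ is bounded. A cluster point $\alpha$ has $Q=Q_0+\alpha/P\ge0$, and Fatou's Lemma gives $\int_\Gamma\omega_{z_0}/Q\le\ell(\omega_{z_0})<\infty$. A zero of the smooth nonnegative function $Q$ would make this integral diverge. Hence $\alpha\in U$. □

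**Lemma 2.4.** *If $H\in\mathcal C$ and $\alpha\ge0$ belongs to $\mathfrak P$, then*
$$\ell_{j_DH}(\alpha)\ge\int_\Gamma(\operatorname{Re}H)\,\alpha\ge0, \tag{2.6}$$
*where the integral is formed with nontangential boundary values. Moreover, $\mathcal W_+=\{w:\ell_w\in\mathfrak C_+\}=j_D(\mathcal R)$, and $j_D(\mathcal C)\subset\overline{\mathcal W}_+$.*

*Proof.* The functions $H/(1+\epsilon H)$ are bounded and belong to $\mathcal C$. For them the first inequality in (2.6) is an equality, by the residue theorem and bounded convergence. Letting $\epsilon\to0$ and applying Fatou's Lemma gives (2.6).

Put $\mathcal V=\{w:\ell_w\in\mathfrak C_+\}$, an open convex set containing $j_D(\mathcal R)$. By (2.6), $j_D(H+\epsilon)\in\mathcal V$ for $\epsilon>0$, so $j_D(\mathcal C)\subset\overline{\mathcal V}$. The divisor $C_{z_0}+D-z_0$ is variational, with weight $\omega_{z_0}$. Lemmas 2.2 and 2.3 therefore give $\mathcal V\subset j_D(\mathcal R)$. Since an open convex set is the interior of its closure, $\mathcal W_+=\mathcal V$. □

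*Proof of Theorem 2.1.* Comparing degrees in (1.3) gives $d\ge n+g$, and the codimension of $\mathfrak N$ follows from (2.1).

Apply Lemma 2.3 to each coset of $\mathfrak N$ that meets $\mathfrak Q_+$. It shows that $Q\mapsto(M(Q),[Q])$ is a bijection of $\mathfrak Q_+$ onto $\mathfrak C_+\times[\mathfrak Q_+]$ with invertible derivative, and hence a diffeomorphism.

Let $\mathfrak L$ be the linear space of all functionals $\ell_w$. By Lemma 2.2, $\Lambda_Z$ is identified with $M^{-1}(\mathfrak L)\times\mathbb R$. By Lemmas 2.2 and 2.4, the map $w\mapsto(\ell_w,\operatorname{Im}w_0)$ identifies $\mathcal W_+$ with $(\mathfrak L\cap\mathfrak C_+)\times\mathbb R$. Since $[\mathfrak Q_+]$ is open and convex, (i) follows.

Finally, $dJ(\alpha)=\ell_w-m(\alpha)$. So $J$ is strictly convex by (2.5), and its critical point is the solution of (2.4) in the coset of $Q_0$. □

## 3. A geometric description of the variational divisors

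For $\omega\in\Omega$, the form $\operatorname{Re}\omega$ is harmonic on $R$, and its normal component vanishes on $\Gamma$. If it is exact, it is zero by Green's identity. Comparing dimensions, we see that $\omega\mapsto\operatorname{Re}\omega$ identifies $\Omega$ with $H^1(R;\mathbb R)$, and hence the dual space $\Omega'$ with $H_1(R;\mathbb R)$.

Fix $b\in R$ and define the real Abel map
$$\mathcal A:\overline R\to\mathbb T=H_1(R;\mathbb R)/H_1(R;\mathbb Z),\qquad \mathcal A(z)(\omega)=\operatorname{Re}\int_b^z\omega ,$$
where the path lies in $\overline R$. The torus $\mathbb T$ has real dimension $g$. Extend $\mathcal A$ additively to divisors, and put
$$\kappa=\mathcal A(C_b),\qquad W_e=\{\mathcal A(E): E\ge0 \text{ in }\overline R,\ \deg E=e\}.$$
The sets $W_e$ are compact and increase with $e$. We have $W_0=\{0\}$, and $W_e=\emptyset$ for $e<0$.

**Theorem 3.1.** *A divisor $Z$ of degree $d$ is variational if and only if*
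$$\mathcal A(Z)-\mathcal A(D)-\kappa\in W_{d-n-g}. \tag{3.1}$$
*Moreover, $W_e=\mathbb T$ if and only if $e\ge g$. Consequently, some divisor of degree $d$ is variational if and only if $d\ge n+g$, and all of them are if and only if $d\ge n+2g$.*

The proof rests on a version of Abel's Theorem that keeps track of signs on $\Gamma$.

**Lemma 3.2.** *Let $B$ be a divisor of degree zero in $\overline R$. There is a rational function $Q\ge0$ with $(Q)=B+B^*$ if and only if $\mathcal A(B)=0$.*

*Proof.* Suppose that $Q$ exists. We may assume that it is not constant. The preimage under $Q$ of the negative real axis, traversed from $\infty$ to $0$, is a chain with boundary $(Q)$. Every holomorphic differential integrates to zero over this chain, because its trace under $Q$ is a holomorphic differential on the sphere.

Since $Q\ge0$, the chain meets $\Gamma$ only at end points. It therefore has the form $c+c^*$, with $c$ in $\overline R$ and $\partial c=B$. Thus $2\operatorname{Re}\int_c\omega=0$ for all $\omega\in\Omega$, and $\mathcal A(B)=0$.

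Conversely, if $\mathcal A(B)=0$, there is a chain $c$ in $\overline R$ with $\partial c=B$ and $\operatorname{Re}\int_c\omega=0$ for all $\omega\in\Omega$. By [11, §20], there is a function $f_1$ on $X$ with divisor $B$, locally the product of a meromorphic function and a smooth nonvanishing one, such that
$$\iint_X\frac{df_1}{f_1}\wedge\omega=2\pi i\int_c\omega$$
for every holomorphic $\omega$.

Put $f=f_1f_1^*$, which is nonnegative on $\Gamma$. For $\omega\in\Omega$, the corresponding integral for $f$ equals $4\pi i\operatorname{Re}\int_c\omega=0$. The smooth form $\bar\partial f/f$ thus annihilates all holomorphic differentials, and so it equals $\bar\partial h$ for a smooth function $h$ [11, §19]. Since $f^*=f$, we may replace $h$ by $(h+h^*)/2$, which is real on $\Gamma$. Then $Q=e^{-h}f$ has the required properties. □

*Proof of Theorem 3.1.* A weight $P$ has even order at each point of $\Gamma$, and its divisor is symmetric. Hence (1.3) says that
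$$(P)=Z+Z^*-D-D^*-E-E^*$$
for an effective divisor $E$ in $\overline R$, necessarily of degree $d-n-g$. By (2.3), this means that $(P/\omega_b)=B+B^*$ with $B=Z-D-E-C_b+b$. Lemma 3.2 now gives (3.1).

Let $\gamma_1,\dots,\gamma_g$ be closed curves in $\overline R$ that form a basis of $H_1(R;\mathbb Z)$. The map
$$(S^1)^g\to\mathbb T,\qquad(\tau_1,\dots,\tau_g)\mapsto\sum_j\mathcal A(\gamma_j(\tau_j)), \tag{3.2}$$
induces an isomorphism on first homology. It therefore has degree $\pm1$ and is surjective. Taking the curves in $R$, we find that $\mathcal A$ maps the effective divisors in $R$ of any fixed degree $e\ge g$ onto $\mathbb T$.

On the other hand, $\kappa\notin W_{g-1}$. Otherwise Lemma 3.2 and (2.3) would produce a nonzero differential $\omega\ge0$ with an effective divisor $E+E^*$. Then $\int_\Gamma\omega>0$, contrary to Cauchy's Theorem. The remaining assertions follow from (3.1). □

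The effective divisors of degree $d$ in $R$ form a complex manifold $R^{(d)}$. For $d\ge g$ the divisors $Z+Z^*$ are nonspecial, so the spaces $\mathfrak Q_Z$ form a smooth vector bundle over $R^{(d)}$. Every $F\in\mathcal R$ of degree at most $d$ lies in $\Lambda_Z$ for some $Z\in R^{(d)}$. The next result therefore accounts for all such interpolants.

**Corollary 3.3.** *If $d\ge n+2g$, the pairs $(F,Z)$ with $Z\in R^{(d)}$ and $F\in\Lambda_Z$ form a smooth manifold. The map $(F,Z)\mapsto(j_DF,Z)$ is a locally trivial fibration over $\mathcal W_+\times R^{(d)}$ with fiber $\mathbb R^{2(d-n-g)}$, and each $F$ is obtained by minimizing a functional (2.2).*

*Proof.* Every $Z$ is variational, so $(Q,Z)\mapsto(M(Q),Z)$ is a submersion by Lemma 2.3. Restricting it over $\mathfrak L$, as in the proof of Theorem 2.1, we see that the map in question is a surjective submersion with Euclidean fibers. A surjective submersion whose fibers are all diffeomorphic to $\mathbb R^k$ is locally trivial [17]. □

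## 4. When existence implies a variational principle

The obstruction to assigning spectral zeros lies on the boundary of $\mathcal W_+$.

Call a rational function $F\in\mathcal C$ *lossless* if $F^*=-F$. Its poles $x_1,\dots,x_k$ lie on $\Gamma$. Since $\operatorname{Re}F>0$ in $R$, they are simple, with principal parts $ic_j/(t-t(x_j))$ where $c_j>0$. Put
$$x_F=\sum_jx_j,\qquad \mu_F=\pi\sum_jc_j\delta_{x_j}.$$
For $\alpha\in\mathfrak P$, the residues of $F\alpha$ at $D^*$ are the negative conjugates of those at $D$. The residue theorem on $X$ therefore gives
$$\ell_{j_DF}(\alpha)=\int_\Gamma\alpha(t)\,d\mu_F. \tag{4.1}$$
In particular, $\mu_F$ annihilates $\Omega$.

Conversely, every nonzero, finitely supported positive measure on $\Gamma$ that annihilates $\Omega$ is of the form $\mu_F$. Indeed, the Mittag-Leffler problem with the above principal parts then has a solution $F$, and $F+F^*$ is a real constant that we may take to be zero. The lower limit of $\operatorname{Re}F$ is nonnegative at each point of $\Gamma$, so $F\in\mathcal C$ by the minimum principle.

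A lossless function $F$ is *extremal for $D$* if $j_DF\in\partial\mathcal W_+$. By (4.1) and Lemma 2.4, this happens exactly when some nonzero $\alpha\ge0$ in $\mathfrak P$ vanishes at the poles of $F$. These zeros are at least double, and $(\alpha)+D+D^*$ has degree $2(n+g)$. Hence $\deg F\le n+g$.

We say that $D$ is *saturated* if some function extremal for $D$ has degree exactly $n+g$. The corresponding $\alpha$ then has divisor $2x_F-D-D^*$. By Lemma 3.2, $D$ is saturated if and only if there is a lossless $F$ with
$$\deg F=n+g,\qquad\mathcal A(x_F)=\mathcal A(D)+\kappa. \tag{4.2}$$

**Theorem 4.1.** *If $R$ is planar, every $D$ is saturated. For arbitrary $R$ there is an integer $n_0(R)$ such that every $D$ with $n\ge n_0(R)$ is saturated. For saturated $D$ and any effective divisor $Z$ in $R$, the following are equivalent:*

(i) *$Z$ is assignable;*

(ii) *(1.1) has a solution in $\Lambda_Z$ for a dense set of $w\in\mathcal W_+$;*

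(iii) *$Z$ is variational;*

(iv) *$Z$ satisfies (3.1).*

**Corollary 4.2.** *Let $D$ be saturated.*

(i) *The problem with spectral zeros $Z$ is well-posed if and only if*
$$d=n+g\quad\text{and}\quad\mathcal A(Z)=\mathcal A(D)+\kappa. \tag{4.3}$$
*In particular, it is well-posed whenever $Z$ is assignable and $d\le n+g$.*

(ii) *All divisors of degree $d$ are assignable if and only if $d\ge n+2g$.*

(iii) *For a nonempty open set of data in $\mathcal W_+$, no solution in $\mathcal R$ has degree less than $n+g$.*

We need two lemmas, valid for arbitrary $D$.

**Lemma 4.3.** *Let $w\in\partial\mathcal W_+$ and $\operatorname{Re}w_0>0$. Then (1.1) has exactly one solution $F\in\mathcal C$, and $F$ is extremal for $D$. If $F_k\in\mathcal R$ and $j_DF_k\to w$, the measures $\Phi_k\,dt$ converge weakly to $\mu_F$.*

*Proof.* By Lemma 2.4, there is a nonzero $\alpha\ge0$ in $\mathfrak P$ with $\ell_w(\alpha)=0$. By (2.6), every solution $H\in\mathcal C$ has $\operatorname{Re}H=0$ almost everywhere on $\Gamma$. Its Cayley transform $(H-1)/(H+1)$ is thus unimodular almost everywhere. The average of the Cayley transforms of two solutions is again the Cayley transform of a solution, so it too is unimodular. Hence the two solutions coincide.

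Sequences $F_k$ as in the statement exist, since $\mathcal W_+=j_D(\mathcal R)$. The measures $\Phi_k\,dt$ are bounded, because $\int_\Gamma\Phi_k\omega_{z_0}\to2\pi\operatorname{Re}w_0$. Any weak cluster point $\mu$ satisfies
$$\int_\Gamma\beta(t)\,d\mu=\ell_w(\beta),\qquad\beta\in\mathfrak P.$$
So $\mu$ is nonzero, annihilates $\Omega$, and is carried by the finitely many zeros of $\alpha$. Thus $\mu=\mu_F$ for a lossless $F$. By (4.1) and Lemma 2.2, $j_DF=w$ after the addition of an imaginary constant. The uniqueness of $F$ shows that there is only one cluster point. □

We say that $Z$ *dominates* a lossless function $F$ if some nonzero $Q\ge0$ in $\mathfrak Q_Z$ vanishes at the poles of $F$. By Lemma 3.2, this is equivalent to
$$\mathcal A(Z)-\mathcal A(x_F)\in W_{d-\deg F}. \tag{4.4}$$

**Lemma 4.4.** *If $F$ is extremal for $D$ and $j_DF$ lies in the closure of $j_D(\Lambda_Z)$, then $Z$ dominates $F$.*

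*Proof.* Choose $F_k\in\Lambda_Z$ with $j_DF_k\to j_DF$, and put $Q_k=1/\Phi_k$. By Lemma 4.3, $dt/Q_k\to\mu_F$. If a subsequence of $(Q_k)$ were bounded, $\mu_F$ would exceed a positive multiple of $dt$. Hence $\|Q_k\|\to\infty$.

Along a subsequence, $Q_k/\|Q_k\|$ converges uniformly on $\Gamma$ to a nonzero $Q\ge0$ in $\mathfrak Q_Z$, and
$$\int_\Gamma Q\,d\mu_F=\lim_{k\to\infty}\int_\Gamma\frac{Q_k}{\|Q_k\|}\,\frac{dt}{Q_k}=0.$$
So $Q$ vanishes at the poles of $F$. □

*Proof of Theorem 4.1.* Let $D$ be saturated. Conditions (iii) and (iv) are equivalent by Theorem 3.1. They imply (i) by Theorem 2.1, and (i) implies (ii).

Assume (ii). Take an extremal $F$ of degree $n+g$ and a differential $\alpha\ge0$ with $(\alpha)=2x_F-D-D^*$. By Lemma 4.4, there is a nonzero $Q\ge0$ with $(Q)\ge2x_F-Z-Z^*$. Then
$$P=\alpha/Q$$
is nonnegative and satisfies (1.3). This proves (iii).

It remains to verify (4.2) in the two cases stated.

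Suppose that $R$ is planar, with boundary curves $\Gamma_0,\dots,\Gamma_g$. Choose $n$ distinct points $y_1,\dots,y_n\in\Gamma_0$. The curves $\Gamma_1,\dots,\Gamma_g$ form a homology basis. By the surjectivity of (3.2), there are points $x_j\in\Gamma_j$ with
$$\mathcal A(y_1+\dots+y_n+x_1+\dots+x_g)=\mathcal A(D)+\kappa .$$
The theorem of Bieberbach and Grunsky [3, 15] states that, for any choice of one point on each boundary curve of a planar surface, there is a lossless function with exactly these poles. Apply it to $y_l,x_1,\dots,x_g$ for $l=1,\dots,n$, and add the resulting functions. The sum satisfies (4.2).

Now let $R$ be arbitrary, with $g\ge1$. For $x\in\Gamma$, let $v(x)\in\Omega'$ be the functional $\omega\mapsto\omega(t(x))$. It is the derivative of $\mathcal A$ along $\Gamma$ at $x$. By Cauchy's Theorem, no nonzero $\omega\in\Omega$ is nonnegative. The vectors $v(x)$ therefore generate $\Omega'$ as a convex cone, and so do those with $x$ in some finite set $S$.

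Every finite set $S'\subset\Gamma$ containing $S$ is the set of poles of a lossless function. To see this, give each point of $S'$ unit mass, and cancel $\sum_{x\in S'}v(x)$ by adding mass on $S$.

Since a nonzero $\omega\in\Omega$ has only finitely many zeros, we can choose $g$ points of $\Gamma\smallsetminus S$ at which the vectors $v(x)$ are independent. Take small disjoint open arcs $I_1,\dots,I_g$ about them, avoiding $S$. Then $\mathcal A$ maps $I_1\times\dots\times I_g$ diffeomorphically onto an open set $V\subset\mathbb T$. Fix $k\ge3$ so large that the $k$-fold sum $V+\dots+V$ is all of $\mathbb T$.

For any $\theta\in\mathbb T$, the solutions of $\theta_1+\dots+\theta_k=\theta$ in $V^k$ form a nonempty manifold. Since $k\ge3$, its projection to any two factors is open. The condition that two of the $\theta_l$ come from $g$-tuples with a common point is therefore closed and nowhere dense. Hence every $\theta$ is the image under $\mathcal A$ of a sum of $kg$ distinct points of $\bigcup I_j$.

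Suppose that $n+g\ge|S|+kg$. Enlarge $S$ to a set of $n+g-kg$ points outside the arcs, and then add $kg$ distinct points on the arcs so that the total Abel sum is $\mathcal A(D)+\kappa$. This gives (4.2). Neither $S$ nor $k$ depends on $D$. □

*Proof of Corollary 4.2.* Parts (i) and (ii) follow from Theorems 2.1, 3.1 and 4.1.

For (iii), let $F$ be extremal of degree $n+g$, and let $F_k\in\mathcal R$ satisfy $j_DF_k\to j_DF$. Take disjoint arcs about the poles of $F$. Divide each into three subarcs, with the pole inside the middle one. By Lemma 4.3, there is a $\lambda>0$ such that, for large $k$, the mean of $\Phi_k$ exceeds $\lambda$ on each middle subarc and is less than $\lambda$ on the others.

Then $\Phi_k$ is not constant and takes the value $\lambda$ at least $2(n+g)$ times, so $\deg F_k\ge n+g$. Hence no datum sufficiently near $j_DF$ has a solution in $\mathcal R$ of lower degree. □

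For arbitrary nodes, the extremal functions still decide the matter as soon as $d\ge2g$.

**Theorem 4.5.** *Let $D$ be arbitrary and let $d\ge2g$. Then $Z$ is assignable if and only if (4.4) holds for every function $F$ that is extremal for $D$.*

*Proof.* Necessity is Lemma 4.4. For sufficiency we introduce other nodes, for which the problem with spectral zeros $Z$ is well-posed.

Since $d-g\ge g$, there is an effective divisor $E$ in $R$ of degree $d-g+1$ that contains $z_0$ and satisfies $\mathcal A(Z)=\mathcal A(E)+\kappa$. For the nodes $E$, the divisor $Z$ has a weight with $(P)=Z+Z^*-E-E^*$. By Theorem 2.1, $j_E$ is a homeomorphism of $\Lambda_Z$ onto the strictly solvable data at $E$. The space of differentials attached to $E$ is $P\mathfrak Q_Z$. Hence a lossless function is dominated by $Z$ if and only if it is extremal for $E$.

Put
$$K_D=\{j_DF: F\in\mathcal C,\ F(z_0)=1\},$$
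and define $K_E$ in the same way. These sets are convex, and they are compact by Montel's Theorem. By Lemma 2.4, their relative interiors consist of the strictly solvable data with $w_0=1$. Each relative interior contains the datum $\mathbf 1$ of the constant function $1$.

For $v\in K_E$, let $F_v$ be the solution in $\Lambda_Z$ if $v$ is an interior point, and the unique solution in $\mathcal C$ if $v$ is a boundary point. The map $v\mapsto F_v$ is continuous for locally uniform convergence. At interior points this follows from Theorem 2.1. At boundary points it follows from Montel's Theorem and the uniqueness in Lemma 4.3. For the same reason, the extremal solution $H_w$ depends continuously on $w\in\partial K_D$.

By hypothesis, $H_w$ is extremal for $E$. So $\iota(w)=j_EH_w$ defines a continuous map $\partial K_D\to\partial K_E$. Extend it by
$$\iota\big((1-\tau)\mathbf 1+\tau w\big)=(1-\tau)\mathbf 1+\tau\iota(w),\qquad0\le\tau\le1 .$$
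The extension is continuous and takes interior points to interior points.

Now $h(w)=j_DF_{\iota(w)}$ is a continuous map of $K_D$ into itself that is the identity on the boundary. By Brouwer's theorem it is surjective. Every interior point is then the image of an interior point, and so it has a solution in $\Lambda_Z$. General data reduce to the case $w_0=1$ by the transformations $F\mapsto aF+ic$ with $a>0$ and $c$ real, which preserve $\Lambda_Z$. □

**Corollary 4.6.** *Every assignable divisor is variational if and only if $D$ is saturated.*

*Proof.* One direction is Theorem 4.1. If $D$ is not saturated, put $d=n+2g-1\ge2g$. Every extremal $F$ has $d-\deg F\ge g$, so (4.4) always holds. All divisors of degree $d$ are thus assignable. By Theorem 3.1, not all of them are variational. □

**Example 4.7.** (*Nodes that are not saturated.*) Fix $n\ge1$ and a closed Riemann surface $Y$ of positive genus, with a coordinate disc $|\zeta|<2$. Let $R=Y\smallsetminus\{|\zeta|\le\epsilon\}$, where $\epsilon\le\frac12$. The torus $\mathbb T$ does not depend on $\epsilon$.

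A form $\operatorname{Re}\omega$, $\omega\in\Omega$, minimizes the Dirichlet norm in its cohomology class on $R$. For a fixed class, this norm is therefore bounded as $\epsilon\to0$. On $\epsilon<|\zeta|<1$ we have $\operatorname{Re}\omega=du$, where, with $\zeta=re^{i\varphi}$,
$$u=\sum_ka_k\big(r^{|k|}+\epsilon^{2|k|}r^{-|k|}\big)e^{ik\varphi}.$$
The Dirichlet integral of $u$ is $2\pi\sum|k||a_k|^2(1-\epsilon^{4|k|})$. So the coefficients $a_k$, $k\ne0$, are uniformly bounded, and $u$ oscillates by $O(\epsilon)$ on $\Gamma$.

It follows that the Abel images of all effective divisors of degree $n+g$ on $\Gamma$ lie in one ball of radius $O(\epsilon)$. When a node travels around a homologically nontrivial loop, $\mathcal A(D)+\kappa$ describes a noncontractible loop in $\mathbb T$. For small $\epsilon$ it must leave this ball, and then (4.2) fails. The restriction on $n$ for nonplanar surfaces in Theorem 4.1 therefore cannot be removed.

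**Remark 4.8.** For nodes that are not saturated, we have not characterized well-posedness, or the assignable divisors of degree less than $2g$. Conditions (4.3) and (3.1), respectively, remain sufficient.

## 5. Existence for individual data

Even when (4.3) fails, there may be a solution for particular data. Let $d=n+g$ and $w\in\mathcal W_+$, and put
$$\mathcal S_w=\bigcup_F\big(\mathcal A(x_F)+W_{d-\deg F}\big)\subset\mathbb T,$$
where $F$ runs through the lossless solutions of (1.1) of degree at most $d$.

**Theorem 5.1.** *For arbitrary $R$ and $D$, the set $\mathcal S_w$ is closed and does not contain $\theta_0=\mathcal A(D)+\kappa$. If $Z$ has degree $n+g$ and $\mathcal A(Z)$ lies in the component of $\theta_0$ in $\mathbb T\smallsetminus\mathcal S_w$, then (1.1) has a solution in $\Lambda_Z$.*

*Proof.* The set $\mathcal S_w$ consists of the points $\mathcal A(B)$, where $B$ is an effective divisor of degree $d$ in $\overline R$ whose points on $\Gamma$ carry a positive measure representing $\ell_w$. Such measures have bounded mass, and the divisors form a compact space. Hence $\mathcal S_w$ is closed.

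If $\mathcal A(B)=\theta_0$ for such a $B$, Lemma 3.2 gives a differential $\alpha\ge0$ with $(\alpha)=B+B^*-D-D^*$. Then $\ell_w(\alpha)=0$, contrary to $w\in\mathcal W_+$.

The map $\mathcal A:R^{(d)}\to\mathbb T$ is surjective. It is also a submersion. Indeed, if $\omega\in\Omega$ annihilates the image of its derivative at $Z$, then $(\omega)\ge Z$. Hence $(\omega)\ge Z+Z^*$, which forces $\omega=0$. By Lemma 3.2, the fiber through $Z$ is a continuous image of the convex set $\mathfrak Q_+$, and so it is connected. It follows that preimages of connected open sets are connected.

We can therefore choose a path $Z_\tau$, $0\le\tau\le1$, with $\mathcal A(Z_0)=\theta_0$, $Z_1=Z$ and $\mathcal A(Z_\tau)\notin\mathcal S_w$. Trivialize the bundle $\mathfrak Q_{Z_\tau}$ along the path. We claim that the pairs $(\tau,Q)$, with $Q\in\mathfrak Q_{Z_\tau}$ positive on $\Gamma$ and $M(Q)=\ell_w$, form a compact set.

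Consider a sequence of such pairs with $\tau_k\to\tau$. Suppose that $\|Q_k\|\to\infty$. As in Lemma 4.4, a weak cluster point of $dt/Q_k$ is carried by the zeros of a nonzero $Q\ge0$ in $\mathfrak Q_{Z_\tau}$. This measure represents $\ell_w$, so $\mathcal A(Z_\tau)\in\mathcal S_w$, which is excluded. Thus $(Q_k)$ is bounded. Its cluster points are positive on $\Gamma$ by Fatou's Lemma, as in Lemma 2.3. This proves the claim.

The Brouwer degree of $M$ at $\ell_w$ is consequently independent of $\tau$. It equals $\pm1$ at $\tau=0$, by Lemma 2.3. Hence (2.4) has a solution at $\tau=1$, and Lemma 2.2 completes the proof. □

## 6. Some interpolation problems in plane domains

In systems theory the nodes and the spectral zeros usually come in complex conjugate pairs. When every boundary curve is symmetric, the $g$ equations (4.3) then reduce to a parity rule.

Let $R$ be a domain in the Riemann sphere bounded by $g+1$ disjoint analytic Jordan curves. Suppose that $R$ and each of these curves are invariant under complex conjugation. Then $R$ meets the extended real axis in $g+1$ open intervals $I_0,\dots,I_g$.

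**Corollary 6.1.** *Let $R$ be such a domain, and let $D$ and $Z$ be invariant under conjugation, with $\deg Z=n+g$. Then $Z$ is assignable if and only if each interval $I_j$ contains an odd number of points of $Z+D$, counted with multiplicity. In this case the problem is well-posed.*

*Proof.* Number the boundary curves so that $\Gamma_j$ lies between $I_{j-1}$ and $I_j$ for $j=1,\dots,g$, and take $b\in I_0$. Conjugation acts as $-1$ on $H^1(R;\mathbb R)$, so it takes each form $\operatorname{Re}\omega$, $\omega\in\Omega$, to its negative. Hence $\mathcal A(\bar z)=-\mathcal A(z)$, and conjugate pairs contribute nothing to Abel sums.

Moreover, $\mathcal A$ has a constant value $\varepsilon_j$ on $I_j$. We have $\varepsilon_0=0$, and $\varepsilon_j-\varepsilon_{j-1}$ is half the class of $\Gamma_j$. Thus $\varepsilon_1,\dots,\varepsilon_g$ form a basis of the 2-torsion subgroup of $\mathbb T$.

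On each $I_j$ with $j\ge1$, the restriction of $G_b$ has a maximum. By symmetry this is a critical point of $G_b$, and these points account for all $g$ critical points. So $\kappa=\varepsilon_1+\dots+\varepsilon_g$.

Condition (4.3) therefore says that $I_1,\dots,I_g$ each contain an odd number of points of $Z+D$. The same then holds for $I_0$, since $\deg(Z+D)=2n+g+1$. Theorem 4.1 and Corollary 4.2 give the result. □

For the annulus, $\Omega$ is spanned by $dz/(iz)$, so that $\mathcal A(z)=\arg(z/b)$ modulo $2\pi$. The preceding proof gives $\kappa=\pi$. Hence (4.3) becomes (1.4), with no symmetry assumption on $D$ or $Z$.

We close with the relation to earlier work. In the disc, existence for arbitrary spectral zeros is due to Georgiou [13], whose use of topological degree is the model for Theorem 5.1. Uniqueness and well-posedness were proved for covariance extension in [7], and for Nevanlinna–Pick interpolation in [4, 5, 14]. The case $g=0$, $d=n$ of Corollary 3.3 is that theory.

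When $d=n+g$, the substitution $q=PQ_0+\alpha$ turns (2.2), up to a constant, into
$$\ell_w(q)-\int_\Gamma P\log q(t).$$
This is the functional of Byrnes and Lindquist [6], and for a variational divisor of this degree our proof of Theorem 2.1 is their argument applied to $\mathfrak P$. What is added here is the converse in Section 4, the sharp degree thresholds, and the extension of the functional to higher degree and to weights with boundary poles. Moment equations without an evident gradient structure also occur in matrix interpolation in the disc; see [9, 18].

The classical theory on multiply connected domains and bordered surfaces concentrates on solvability and on extremal solutions. The duality with nonnegative differentials and the degree bound for extremal functions go back to Garabedian [12] and Ahlfors [2]. A recent treatment of the planar case, including uniqueness of the extremal solution and the bound $n+g$, is given by Crouzeix [8]. The construction of lossless functions from positive harmonic functions with vanishing periods is found in Heins [16], and the solvability criterion by a family of Pick matrices is due to Abrahamse [1].

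Lemmas 2.4 and 4.3 are versions of these classical facts, and Lemma 3.2 belongs to the theory of real Jacobians (compare [10, Chapter VI]). We have proved them in the form needed here. We know of no earlier treatment of prescribed spectral zeros for $g>0$.
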